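\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\title{Relaxation of optimal boundary control for the Navier-Stokes equations with facing do-nothing outlets and generic forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velocities measured on cross sections of a vessel can be assimilated by controlling the inflow of the stationary Navier-Stokes equations, with a do-nothing condition at the outlet. The known existence theory for this problem concerns small states. We determine what happens when all $H^1$ states are admitted, in any 3D Lipschitz domain that contains a right cylinder $Z$ with both bases on the outlet. The force is Baire-generic in $X$, the closure of the test functions in $L^1\cap(H^1)'$. We prove that the closure of the set of states, for convergence in $H^1$ outside $Z$ and in measure inside $Z$, consists of all admissible solenoidal fields that solve the equations outside $Z$. For observations made outside $Z$, the optimal value is therefore that of a problem with a cost-free distributed control in $Z$. In a T-junction observed at the mouth of its inlet branch, this value depends on the data only through their flux. Finally, if the observed sections avoid $Z$ and the data are not smooth on the section next to $Z$, then for a generic force in $X$ there is no optimal control, however small the admissible inflows are.
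\end{abstract}

\textbf{AMS} 49J20, 49J45, 76D03, 76D05.

\section{Introduction}

Boundary control is a common way of making a flow simulation agree with measurements. In hemodynamics the computational domain is a truncated vessel, the inflow profile is unknown, and the velocity is measured on a few cross sections \cite{TGS16}. The artificial outlets usually carry the do-nothing condition \cite{HRT96}. This leads to the system
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
-\nu\Delta u+u\cdot\nabla u+\nabla p=f&\quad\mbox{in }\Omega,\\
\dv u=0&\quad\mbox{in }\Omega,\\
u=g&\quad\mbox{on }\Gamma_{in},\\
u=0&\quad\mbox{on }\Gamma_{wall},\\
\nu\partial_nu-pn=0&\quad\mbox{on }\Gamma_{out},
\end{array}\right.
\end{equation}
to the cost functional
\begin{equation}\label{cost}
J(u,g)=\beta_1\int_{\Omega_{part}}|u-u_d|^2+\beta_2\int_{\Gamma_{in}}|g|^2\,ds+\beta_3\int_{\Gamma_{in}}|\nabla_sg|^2\,ds,
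\end{equation}
where $u_d$ is the velocity measured on $\Omega_{part}$, and to the problem
\[
(P)\left\{\begin{array}{l}\text{Minimize } J(u,g)\\ \text{subject to \eqref{ns} and } \|g\|_{H^1_0(\Gamma_{in})}\le\rho.\end{array}\right.
\]

Guerra, Sequeira and Tiago \cite{GST14} studied $(P)$ for small $\rho$ and $f\in L^{3/2}(\Omega)$. They constructed the state by a contraction argument, and obtained an optimal control when $\Omega_{part}$ is the whole domain, a union of cross sections, or a union of subdomains. Their argument concerns the small solution that the contraction produces. With Dirichlet conditions on the whole boundary no such selection is needed \cite{GHS91}, and there are only finitely many states for a generic force \cite{FT77}. It is natural to ask how much of this survives in $(P)$ when all weak solutions are admitted.

The difficulty is that backflow can carry energy into the domain through $\Gamma_{out}$ (see \cite{G08}). Lanzend\"orfer and Hron \cite{LH20} exhibited two explicit radial solutions with zero data in an annular sector with slip walls. They also computed a second solution in a bifurcating tube with two do-nothing outlets. Positive results for large data modify either the outlet condition \cite{BM14}, \cite{FSS25} or, in the evolutionary case, the norm of the tracking term \cite{VW25}. We know of no earlier description of the set of all states of \eqref{ns}, or of the value of $(P)$ over that set.

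Here we give such a description when $\Omega\subset\R^3$ contains a right cylinder $Z$, possibly very thin, with both bases on $\Gamma_{out}$. A straight pipe with two open ends, fed through a side branch, is the model case. The force belongs to $X$, the closure of $C_c^\infty(\Omega)$ in $L^1\cap(H^1)'$. It is thus an integrable body force for which the usual weak formulation makes sense. For every $\rho\in[0,\infty]$ we prove the following.
\begin{itemize}
\item For generic $f\in X$, \emph{the momentum equation disappears in $Z$} when the set of states is closed under convergence in $H^1$ outside $Z$ and in measure in $Z$ (Theorem~\ref{thm:closure}). For instance, if $f$ is small and generic and $g=0$, every measurable field on $Z$ is an almost everywhere limit of $H^1$ solutions.
\item For the same forces, and $\Omega_{part}$ disjoint from $Z$, the value of $(P)$ equals that of the problem in which the equation is imposed only outside $Z$ (Theorem~\ref{thm:relax}). In a T-junction observed at the mouth of the inlet branch, the trivial lower bound given by conservation of mass is the exact value. Any inflow is then compatible, to any accuracy, with any data of the same flux (Theorem~\ref{thm:T}).
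\item Suppose that the observed sections avoid $Z$, that $\beta_1>0$, and that $u_d$ is not $C^\infty$ on the section next to $Z$. Nonconstant pixelwise constant data are an example. Then $(P)$ has no solution for generic $f\in X$ (Theorem~\ref{thm:non}).
\end{itemize}
So, in these domains, the existence theory of \cite{GST14} cannot be extended to all weak solutions and all small forces in $X$. We do not know whether our results hold for forces that are generic in the smaller space $L^{3/2}$, or for a vessel with a single flat outlet. They do not affect the problem restricted to small states.

Several ideas in the proof have classical antecedents. A large auxiliary flow is used as in Coron's return method \cite{C96}. The set of available forces is enlarged by induction, in the spirit of Agrachev and Sarychev \cite{AS05}. Forces are concentrated on thin tubes as in the homogenization of perforated domains \cite{CM82}, \cite{A91}. The flows affine in the axial variable are of the type considered in \cite{L58}. Approximate solutions are turned into exact ones by a Baire argument. The conclusion resembles the $h$-principle for the Euler equations \cite{DS09}, but our solutions are viscous and belong to $H^1$.

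Section 2 fixes the notation and collects two perturbation lemmas. In Section 3 we determine the closure of the set of states. Section 4 treats the control problem.

\section{Notation and some useful results}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. Its boundary is divided into three nonempty, disjoint, relatively open parts $\Gamma_{in}$, $\Gamma_{wall}$, $\Gamma_{out}$ with Lipschitz edges. We write $x=(x',z)$ for points and $u=(u',u_3)$ for vectors. Throughout the paper we assume:
\begin{description}
\item[(H)] There are $L>0$ and a nonempty open set $\omega\subset\R^2$ such that
\[
Z:=\omega\times(0,L)\subset\Omega,\qquad \Sigma:=\omega\times\{0,L\}\subset\Gamma_{out}.
\]
\end{description}
Dividing velocities by $\nu$ and forces by $\nu^2$, we may take $\nu=1$. Function spaces are vector valued when the context requires it.

Let $\V_{wall}$ be the space of solenoidal $H^1(\Omega)$ fields that vanish on $\Gamma_{wall}$. Let $\V_D$ be the subspace of those that also vanish on $\Gamma_{in}$, and let
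\[
\V_Z=\{\varphi\in\V_D\mid\varphi=0\text{ in }Z\}.
\]
For $u\in\V_{wall}$ we define $Au$ and $N(u)$ in $\V_D'$ by
\[
\langle Au,\varphi\rangle=\int_\Omega\nabla u:\nabla\varphi\,dx,\qquad N(u)=Au+u\cdot\nabla u .
\]
The map $A:\V_D\to\V_D'$ is an isomorphism, and $\|u\cdot\nabla v\|_{L^{3/2}}\le C\|u\|_{H^1}\|v\|_{H^1}$. The derivative $N'(u):\V_D\to\V_D'$ is $A+K_u$, where $K_uw=u\cdot\nabla w+w\cdot\nabla u$. The operator $K_u$ is compact, because $L^{3/2}$ embeds compactly in $\V_D'$.

The space of forces $X$ is the completion of $C_c^\infty(\Omega)$ for the norm
\[
\|f\|_X=\|f\|_{L^1(\Omega)}+\|f\|_{(H^1(\Omega))'} .
\]
Its elements are integrable functions, and they act on $\V_D$. The embeddings $L^{3/2}\subset L^{6/5}\subset X$ are continuous and dense. In particular, polynomial fields are dense in $X$. A property is \emph{generic} if it holds on a residual subset of $X$, that is, on a set containing a countable intersection of dense open sets.

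For an open set $O\subset\omega$, let $\cW(O)$ be the space of solenoidal fields in $C_c^\infty(O\times[0,L])$. These fields need not vanish at $z=0$ or $z=L$. By (H), their extensions by zero belong to $\V_D$. Let $\cC$ be the set of $v\in\V_{wall}$ that are smooth on $\omega\times[0,L]$. For $v\in\cC$ and $w\in\cW(\omega)$ we put
\[
R(v,w)=N(v+w)-N(v)=Aw+v\cdot\nabla w+w\cdot\nabla v+w\cdot\nabla w .
\]
Then $R(v,w_1+w_2)=R(v,w_1)+R(v+w_1,w_2)$, and $R(v,\cdot)$ is additive on fields with disjoint supports. If $\pi\in C_c^\infty(\omega\times[0,L])$, integration by parts gives
\begin{equation}\label{parts}
\langle Aw,\varphi\rangle=\int_Z(-\Delta w+\nabla\pi)\cdot\varphi\,dx+\int_\Sigma(\partial_nw-\pi n)\cdot\varphi\,ds,\qquad\varphi\in\V_D .
\end{equation}
For $K\subset\omega$ we also set
\[
|v|_K=\|v\|_{L^{12}(K\times(0,L))}+\|\nabla v\|_{L^{12/7}(K\times(0,L))},\qquad m(w)=\int_Z\min(1,|w|+|\nabla w|)\,dx .
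\]
The functional $m$ is subadditive, and $m(w)\le C|w|_\omega$.

Our errors will include tractions on $\Sigma$. We measure them as follows.

\begin{definition}
For $e\in\V_D'$, let $[e]\in[0,\infty]$ be the infimum of the numbers $c$ such that $e$ is the limit in $\V_D'$ of a sequence $f_j\in X$ with $\|f_j\|_X\le c$.
\end{definition}

The map $e\mapsto[e]$ is subadditive and homogeneous, and $[F]\le\|F\|_X\le C\|F\|_{L^{3/2}}$. Since $\frac1{12}+\frac7{12}=\frac23$, H\"older's inequality gives
\begin{equation}\label{nonlinear}
[R(v,w)-Aw]\le C(|v|_K+|w|_K)|w|_K\qquad\text{if }\supp w\subset K\times[0,L].
\end{equation}

\begin{lemma}\label{lem:gauge}\mbox{}
\begin{description}
\item[i)] If $\tau\in C_c^\infty(\Sigma)$, the functional $e:\varphi\mapsto\int_\Sigma\tau\cdot\varphi\,ds$ satisfies $[e]\le C\|\tau\|_{L^{3/2}(\Sigma)}$.
\item[ii)] Let $N(u)=f+e$, with $f\in X$ and $[e]<\eps$. Then there are $r\in\V_D$ and $\tilde f\in X$ such that $N(u+r)=\tilde f$, $\|r\|_{H^1}<\eps$ and $\|\tilde f-f\|_X<\eps$.
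\end{description}
\end{lemma}
\begin{proof}
i) We treat the base $z=0$, the other being the same. Let $f_j=j\tau(x')$ for $0<z<1/j$, and $f_j=0$ elsewhere. Then $\|f_j\|_{L^1}=\|\tau\|_{L^1}$. The traces of $\varphi$ on horizontal planes are uniformly bounded in $L^3$ by $C\|\varphi\|_{H^1}$, so $\|f_j\|_{(H^1)'}\le C\|\tau\|_{L^{3/2}}$. Finally, $|\langle f_j-e,\varphi\rangle|\le j^{-1/2}\|\tau\|_{L^2}\|\nabla\varphi\|_{L^2}$.

ii) Take $f_j\to e$ in $\V_D'$ with $\sup_j\|f_j\|_X<\eps$, and let $r_j=A^{-1}(f_j-e)$. Then $r_j\to0$ in $\V_D$ and
\[
N(u+r_j)=f+f_j+(K_ur_j+r_j\cdot\nabla r_j).
\]
The term in parentheses tends to zero in $L^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $N(u)=f\in X$ and $\eps>0$. There are $\lambda\in(0,1)$ with $1-\lambda<\eps$, and a nonempty open set $G\subset X$ contained in the ball of radius $\eps$ about $f$, with the following property. Every $\tilde f\in G$ equals $N(\tilde u)$ for some $\tilde u\in\lambda u+\V_D$ with $\|\tilde u-u\|_{H^1}<\eps$.
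\end{lemma}
\begin{proof}
Since $K_u$ is compact, $N'(\lambda u)=A+\lambda K_u$ is invertible for all $\lambda$ outside a discrete set. Moreover, $N(\lambda u)=\lambda f+(\lambda^2-\lambda)u\cdot\nabla u$ tends to $f$ in $X$ as $\lambda\to1$. Choose such a $\lambda$ just below $1$, and apply the inverse function theorem to $w\mapsto N(\lambda u+w)$.
\end{proof}

\section{State Equation}

Fix $\rho\in[0,\infty]$, and let
\[
\cU=\{g\in H^1_0(\Gamma_{in})\mid\|g\|_{H^1_0}\le\rho\},\qquad\cM=\{u\in\V_{wall}\mid u|_{\Gamma_{in}}\in\cU\}.
\]

\begin{definition}
Let $f\in X$. A field $u\in\cM$ is a \emph{weak solution} of \eqref{ns}, with control $g=u|_{\Gamma_{in}}$, if $N(u)=f$ in $\V_D'$. It is a \emph{relaxed solution} if $\langle N(u)-f,\varphi\rangle=0$ for all $\varphi\in\V_Z$.
\end{definition}

The first notion is the one used in \cite{GST14}. The second places no condition on $u$ inside $Z$ other than $\dv u=0$. We equip $\cM$ with the metric
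\[
d(u,v)=\|u-v\|_{H^1_0(\Gamma_{in})}+\inf_{w\in\cW(\omega)}\big\{\|u-v-w\|_{H^1(\Omega)}+m(w)\big\}.
\]
Convergence for $d$ implies convergence of the controls in $H^1_0(\Gamma_{in})$, convergence in $H^1$ outside $Z$, and convergence of $u$ and $\nabla u$ in measure. It also implies convergence in $L^2$ on every cross section disjoint from $Z$. The metric is dominated by the norm of $H^1(\Omega)\times H^1_0(\Gamma_{in})$, so $(\cM,d)$ is separable.

\begin{theorem}\label{thm:closure}
Assume (H) and fix $\rho\in[0,\infty]$. There is a residual set $\cG\subset X$ such that, for every $f\in\cG$, the closure in $(\cM,d)$ of the set of weak solutions is the set of relaxed solutions.
\end{theorem}

The proof uses fast jets $tW(x')e_3$, which enter through one base of $Z$ and leave through the other. Such a jet absorbs any force acting inside it, at the price of a deformation of order $1/t$. It leaves, however, a residual of order $t$. If the ambient field is a polynomial in $z$, this residual is a polynomial of lower degree. On the other hand, a force that is polynomial in $z$ can be concentrated on thin tubes in which the ambient field is a polynomial of the same degree. This permits an induction on the degree. The induction starts from a jet that sustains itself, up to a rapidly decaying tail.

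We begin with the two lemmas needed for the concentration. Let $Q$ be a square containing $\omega$.

\begin{lemma}\label{lem:corrector}
Let $b\in C_c^\infty(\omega\times[0,L])$, $\Theta=\Theta(x')\in C^\infty(\R^2)$ and $w=\curl\curl(\Theta b)$. Then
\[
|w|_\omega+[Aw-(\Delta^2\Theta)b]\le C\|\Theta\|_{W^{3,12/7}(Q)},
\]
where $C$ does not depend on $\Theta$.
\end{lemma}
\begin{proof}
We have $w=-\Delta(\Theta b)+\nabla\dv(\Theta b)$. Hence $-\Delta w+\nabla\pi=\Delta^2(\Theta b)$, with $\pi=\Delta\dv(\Theta b)$. The quantities $\nabla w$, $\pi$ and $\Delta^2(\Theta b)-(\Delta^2\Theta)b$ are bounded pointwise by $C\sum_{j\le3}|\nabla^j\Theta(x')|$, while $|w|\le C\sum_{j\le2}|\nabla^j\Theta(x')|$. The claim follows from \eqref{parts}, Lemma~\ref{lem:gauge}.i) and the embedding $W^{1,12/7}(Q)\subset L^{12}(Q)$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $v\in\cC$, let $B\Subset\omega$ be a disc and let $\eps>0$. There is $c\in\cW(B)$ such that $|c|_\omega+[Ac]<\eps$ and $v+c=0$ on $B'\times[0,L]$, for some smaller concentric disc $B'$.
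\end{lemma}
\begin{proof}
Let the centre be $0$, and put $r=|x'|$ and $s=\log r$. We first make the field vanish on the axis $r=0$. Take a smooth $\chi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, and let $\Theta_k=r^2\chi(s/k)$. This function is supported in $r\le e^{-k}$, and $|\nabla^j\Theta_k|\le Cr^{2-j}$ for $j\le3$. Hence $\Theta_k\to0$ in $W^{3,12/7}$. Since $\Delta\Theta_k=(\partial_s+2)^2\chi(s/k)$, we have
\[
|\nabla\Delta\Theta_k|\le C(kr)^{-1},\qquad|\Delta^2\Theta_k|\le C(kr)^{-2},
\]
and both vanish outside the annulus $-2k\le s\le-k$. Therefore
\[
\|\nabla\Delta\Theta_k\|_{L^2}^2+\|\Delta^2\Theta_k\|_{L^1}\le C/k .
\]
Choose $b\in C_c^\infty(B\times[0,L])$ equal to $(\frac12v'(0,z),\frac14v_3(0,z))$ near the axis. The last bound, with one integration by parts in $x'$, shows that $(\Delta^2\Theta_k)b\to0$ in $X$. By Lemma~\ref{lem:corrector}, the field $c_1=\curl\curl(\Theta_kb)$ satisfies $|c_1|_\omega+[Ac_1]<\eps/2$ for large $k$. On the axis,
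\[
c_1=\curl\curl(r^2b)=(-2b',-4b_3)=-v .
\]

Now $\tilde v=v+c_1$ is smooth and $O(r)$. On $B\times[0,L]$ it is the curl of
\[
\Psi=\Big(0,\ \int_0^{x_1}\tilde v_3(\xi,x_2,z)\,d\xi,\ \int_0^{x_2}\tilde v_1(0,\xi,z)\,d\xi-\int_0^{x_1}\tilde v_2(\xi,x_2,z)\,d\xi\Big),
\]
and $\Psi=O(r^2)$. Let $\chi_1\in C_c^\infty(\R^2)$ equal $1$ near $0$, and set $c_2=-\curl(\chi_1(x'/\delta)\Psi)$. This field is supported in $r\le C\delta$, and $|\nabla^jc_2|\le C\delta^{1-j}$ for $j\le2$. By \eqref{parts} and Lemma~\ref{lem:gauge}.i), $|c_2|_\omega+[Ac_2]\le C\delta^{1/3}$. We take $c=c_1+c_2$ with $\delta$ small.
\end{proof}

We turn to the jets. Let $W\in C_c^\infty(\omega)$ and $U=W(x')e_3$. Then $U\cdot\nabla U=0$, and $\partial_nU=0$ on $\Sigma$. Hence, for $v\in\cC$, $y\in\cW(\omega)$ and $t>0$,
\begin{equation}\label{expansion}
R(v,tU+t^{-1}y)=t\,\mathcal L(v,W)+K_Uy+R(v,t^{-1}y),
\end{equation}
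where
\begin{equation}\label{defL}
\mathcal L(v,W)=W\partial_zv+(v'\cdot\nabla W-\Delta W)e_3 .
\end{equation}
The next lemma shows that the term $K_Uy$ can cancel any force acting inside the jet.

\begin{lemma}\label{lem:absorb}
There is an absolute constant $\ell\in\mathbb N$ with the following property. Let $B_1\Subset B\Subset\omega$ be discs, $W\in C_c^\infty(B_1)$ and $F\in C_c^\infty(B_1\times[0,L])$. Assume that $|W|\ge1$ wherever $F\neq0$, and let $\Lambda\ge1$ bound the $C^4$ norms of $W$ and $F$. For every $\delta\in(0,1]$ there is $y\in\cW(B)$ such that
\[
[K_Uy+F]\le C\delta,\qquad\|y\|_{C^2}\le C(\Lambda/\delta)^\ell ,
\]
where $C$ depends only on $\Omega$, $L$, $B_1$ and $B$.
\end{lemma}
\begin{proof}
Let $\kappa=\delta/\Lambda$, $\alpha=(W^2+\kappa^2)^{-1}$ and $\Pi=\R^2\times(0,L)$. By the Lax-Milgram lemma there is $p\in H^1_0(\Pi)$ such that
\[
\zeta:=\alpha(F-\nabla p)\quad\text{satisfies}\quad\dv\zeta=0\ \text{ in }\Pi .
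\]
Since $\zeta$ is orthogonal to $\nabla p$ in $L^2(\Pi)$,
\[
\|W\zeta\|_{L^2}^2+\kappa^2\|\zeta\|_{L^2}^2=\int_\Pi F\cdot\zeta\,dx\le\|F\|_{L^2}\|W\zeta\|_{L^2}.
\]
Thus $\kappa\|\zeta\|_{L^2}\le\|F\|_{L^2}$, and $\|\kappa^2\zeta\|_{L^2}\le C\delta$.

Take $\chi\in C_c^\infty(B)$ equal to $1$ on $B_1$. The field $F-W^2\zeta=\kappa^2\zeta+\nabla p$ vanishes for $x'\notin B_1$, so
\[
F-W^2\zeta=\nabla(\chi p)+\kappa^2\chi\zeta-p\nabla\chi .
\]
The first term is zero in $\V_D'$, because $\chi p\in H^1_0(Z)$. For $x'\notin B_1$ we have $\partial_zp=-\kappa^2\zeta_3$, and Poincar\'e's inequality in $z$ gives $\|p\nabla\chi\|_{L^2}\le C\delta$. Consequently
\begin{equation}\label{proj}
[F-W^2\zeta]\le C\delta .
\end{equation}

By elliptic regularity, $p$ is smooth on $\overline\Pi$. The $C^4$ norms of $\alpha$ and $1/\alpha$ are bounded by a fixed power of $\Lambda/\kappa$, up to a constant. Energy estimates for the horizontal derivatives of $p$, and the equation for the vertical ones, give a bound of the same form for $\|p\|_{H^5}$. Hence $\|\zeta\|_{C^2}\le C\|\zeta\|_{H^4}\le C(\Lambda^2/\delta)^{\ell_0}$, with $\ell_0$ absolute.

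The operator
\[
I\zeta=\int_0^z\zeta(x',\xi)\,d\xi-\Big(\int_0^{x_1}\zeta_3(\xi,x_2,0)\,d\xi\Big)e_1
\]
preserves solenoidal fields, satisfies $\partial_zI\zeta=\zeta$, and is locally bounded in $C^2$. Put $\eta=I^2\zeta$ and
\[
y=(\eta'\cdot\nabla W)e_3-W\partial_z\eta .
\]
Then $\dv y=\partial_z\eta'\cdot\nabla W-\nabla W\cdot\partial_z\eta'=0$, so $y\in\cW(B)$. Also $\|y\|_{C^2}\le C\Lambda\|\zeta\|_{C^2}$, and
\[
K_Uy=W\partial_zy+(y'\cdot\nabla W)e_3=-W^2\partial_z^2\eta=-W^2\zeta .
\]
Together with \eqref{proj}, this proves the lemma with $\ell=2\ell_0+1$.
\end{proof}

If $v=(Y(x'),W_0(x')-z\dv Y)$, then $\mathcal L(v,W)=0$ is the planar equation $\Delta W=Y\cdot\nabla W-W\dv Y$. We need well localized solutions of this equation.

\begin{lemma}\label{lem:profile}
Let $M\ge1$ be an integer and let $B$ be a disc centred at $0$. There are $H\in C^\infty(\R^2)$ and $Y\in C_c^\infty(\R^2;\R^2)$ such that
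\begin{equation}\label{profile}
\Delta H=Y\cdot\nabla H-H\dv Y\ \text{ in }\R^2,\qquad|H|\ge1\ \text{ on }B\cup\supp Y,
\end{equation}
and $|\nabla^jH|\le C_j(1+|x'|)^{-M-j}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Consider the convex class of smooth, odd, nondecreasing functions $\Phi$ with $\Phi(s)=s$ on $[-1,1]$ and $\Phi$ constant on $[3,\infty)$. In this class
\begin{equation}\label{balance}
\int_1^\infty\frac{\Phi''}{\Phi^2}\,ds=-1+2\int_1^\infty\frac{(\Phi')^2}{\Phi^3}\,ds .
\end{equation}
If $\Phi'\le1$, the last integral is at most $\int_1^\infty\Phi'\Phi^{-3}ds<\frac12$. If $\Phi$ rises from $2$ to $3$ over an interval of length $\gamma$, it is at least $1/(27\gamma)$. So \eqref{balance} takes both signs, and it vanishes for a suitable convex combination $\Phi$. For this $\Phi$, define $\Xi(s)=\int_1^{|s|}\Phi''\Phi^{-2}$ if $|s|\ge1$, and $\Xi(s)=0$ otherwise. Then $\Xi$ is smooth and supported in $1\le|s|\le3$, and $\Xi'=\Phi''/\Phi^2$ for $s\ne0$.

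With $\xi=x_1+ix_2$, let
\[
\sigma=\log\left|\frac{\xi^M+1}{\xi^M-1}\right|,\qquad H=\Phi(\sigma),\qquad Y=-\Phi(\sigma)\Xi(\sigma)\nabla\sigma .
\]
The function $\sigma$ is harmonic except at the $2M$-th roots of unity. Near these points $H$ is constant, $|H|\ge1$ and $Y=0$. Where $|\sigma|<1$ we have $H=\sigma$ and $Y=0$. In both regions the equation holds, and the second region gives the decay at infinity. At the remaining points $|H|\ge1$ and
\[
\frac{H\dv Y-Y\cdot\nabla H}{H^2}=\dv\frac YH=-\Xi'(\sigma)|\nabla\sigma|^2=-\frac{\Delta H}{H^2}.
\]
The equation is invariant under translations and under $(H,Y)\mapsto(H(\lambda\,\cdot),\lambda Y(\lambda\,\cdot))$. We move one of the roots of unity to the origin and dilate until $|H|\ge1$ on $B$.
\end{proof}

\begin{lemma}\label{lem:base}
Let $B\Subset\omega$ be a disc, and let $v\in\cC$ have the form $W_0(x')e_3$ on $B\times[0,L]$. Let $\phi\in C_c^\infty(B)$ be radial about the centre of $B$. Then
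\[
\inf_{w\in\cW(B)}[R(v,w)+\phi e_3]=0 .
\]
\end{lemma}
\begin{proof}
Let the centre be $0$. Take $H$ and $Y$ from Lemma~\ref{lem:profile} with $M=10\ell+5$, and fix $\chi\in C_c^\infty(B)$ equal to $1$ near $0$. For small $\eps>0$ set
\[
W=\chi\,H(x'/\eps),\qquad Y_\eps=\eps^{-1}Y(x'/\eps),\qquad\phi_\eps=\eps^{-2}\phi(x'/\eps).
\]
The constants below do not depend on $\eps$. The function $\phi-\phi_\eps$ is radial with zero mean. Its Newtonian potential $\psi$ therefore belongs to $C_c^\infty(B)$, and $\Delta\psi=\phi-\phi_\eps$. Put
\[
u_1=(Y_\eps,-z\dv Y_\eps)\in\cW(B),\qquad v_1=v+\psi e_3+u_1 .
\]
On $B\times[0,L]$ we have $\|v_1\|_{C^j}\le C_j\eps^{-2-j}$.

On $\Sigma$ we have $\partial_nu_1=-(\dv Y_\eps)n$, so the boundary term in \eqref{parts} vanishes for $w=u_1$ and $\pi=-\dv Y_\eps$. Hence $R(v,\psi e_3+u_1)+\phi e_3=F$, where $F$ is the body force on $B\times[0,L]$ given by
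\[
F=\phi_\eps e_3-\Delta u_1-\nabla\dv Y_\eps+v_1\cdot\nabla v_1 .
\]
Off $\supp Y_\eps$, the field $v_1$ is a parallel flow and $v_1\cdot\nabla v_1=0$. Thus $F$ vanishes for $x'\notin\eps B\cup\supp Y_\eps$, and on $\eps B\cup\supp Y_\eps$ we have $|W|\ge1$. We apply Lemma~\ref{lem:absorb} with $\Lambda=C\eps^{-9}$ and $\delta=\eps$. It gives $y\in\cW(B)$ with
\[
[K_Uy+F]\le C\eps,\qquad\|y\|_{C^2}\le C\eps^{-10\ell}.
\]

By \eqref{defL}, $\mathcal L(v_1,W)=(Y_\eps\cdot\nabla W-W\dv Y_\eps-\Delta W)e_3$. By \eqref{profile}, this vanishes off $\supp\nabla\chi$, and on $\supp\nabla\chi$ it is $O(\eps^M)$. Choose $t=\eps^{-10\ell-4}$. Then $[t\mathcal L(v_1,W)]\le C\eps$. Moreover $\|t^{-1}y\|_{C^2}\le C\eps^4$ and $\|v_1\|_{C^1}\le C\eps^{-3}$, so $[R(v_1,t^{-1}y)]\le C\eps$. By \eqref{expansion}, the field $w=\psi e_3+u_1+tU+t^{-1}y$ satisfies $[R(v,w)+\phi e_3]\le C\eps$.
\end{proof}

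We can now carry out the induction. For $k\ge0$, let $E_k$ be the class of smooth fields $a=(a',a_3)$ that are polynomials in $z$, with $\deg a'\le k-1$ and $\deg a_3\le k$. In particular, $E_0$ consists of the fields $a_3(x')e_3$.

\begin{lemma}\label{lem:free}
Let $k\ge0$, let $O\subset\omega$ be open, and let $a\in E_k$ have compact support in $O\times[0,L]$. For every $v\in\cC$,
\[
\inf_{w\in\cW(O)}\big\{[R(v,w)+a]+m(w)\big\}=0 .
\]
\end{lemma}
\begin{proof}
If $k\ge1$, assume the result for $k-1$ and for all $O$, $a$ and $v$. Let $K_0$ be the projection of $\supp a$ on $\R^2$, and let $K\subset O$ be a compact neighbourhood of $K_0$. We use two parameters $h,\delta\in(0,1)$. The constants $C$ depend on neither of them.

\emph{Step 1: concentration of the force.} Let $\mu\geq0$ be a radial mollifier supported in $|x'|<1/4$, and let $\mu_\delta=\delta^{-2}\mu(\cdot/\delta)$. Let $G_\delta$ be the $\mathbb Z^2$-periodic solution with zero mean of
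\[
\Delta^2G_\delta=\sum_{j\in\mathbb Z^2}\mu_\delta(\cdot-j)-1 .
\]
It is a mollification of the periodic fundamental solution of $\Delta^2$, whose singularity is a multiple of $r^2\log r$. So $G_\delta$ is bounded in $W^{3,12/7}$ of the torus, uniformly in $\delta$. Hence $\Theta=h^4G_\delta(x'/h)$ satisfies $\|\Theta\|_{W^{3,12/7}(Q)}\le Ch$. Let
\[
w_1=\curl\curl(\Theta a)=-\Delta(\Theta a)+\nabla\dv(\Theta a).
\]
Since $\dv(\Theta a)$ has degree at most $k-1$ in $z$, we have $w_1\in E_k\cap\cW(O)$.

Let $x'_1,\dots,x'_q$ be the points of $h\mathbb Z^2\cap K_0$, and put $\phi_i=\mu_\delta((x'-x'_i)/h)$. If $\delta$ is small in terms of $h$, the bumps at the other lattice points do not meet $K_0$. Lemma~\ref{lem:corrector} then gives
\begin{equation}\label{step1}
|w_1|_\omega+\Big[Aw_1+a-\sum_iF_i\Big]\le Ch,\qquad F_i=\phi_ia .
\end{equation}
If $k=0$, we redefine $F_i=\phi_i\,a_3(x_i')e_3$. For fixed $h$ this changes $F_i$ by $O(\delta^{1/3})$ in $L^{3/2}$, so \eqref{step1} still holds for small $\delta$.

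\emph{Step 2: removal of the ambient field.} Apply Lemma~\ref{lem:cutoff} to $v$ in small disjoint discs contained in $K$ and centred at the points $x'_i$. We obtain $c\in\cW(O)$ with $|c|_\omega+[Ac]\le h$. We also obtain disjoint discs $B_i$ centred at $x_i'$, of total area at most $h$, such that $v+c=0$ on $B_i\times[0,L]$. These objects do not depend on $\delta$. Now fix $\delta$ so small that \eqref{step1} holds and $\supp\phi_i\subset B_i$ for all $i$. By \eqref{nonlinear},
\begin{equation}\label{step2}
\Big[R(v,c+w_1)+a-\sum_iF_i\Big]+m(c+w_1)\le Ch .
\end{equation}
On each $B_i\times[0,L]$, the field $v_1=v+c+w_1$ equals $w_1$ and so belongs to $E_k$.

\emph{Step 3: absorption.} We claim that, for each $i$,
\begin{equation}\label{step3}
\inf_{\tilde w\in\cW(B_i)}[R(v_1,\tilde w)+F_i]=0 .
\end{equation}
For $k=0$ this is Lemma~\ref{lem:base}. Let $k\ge1$ and $\eps>0$. Choose $W\in C_c^\infty(B_i)$ equal to $1$ on $\supp\phi_i$. By Lemma~\ref{lem:absorb} there is $y\in\cW(B_i)$ with $[K_Uy+F_i]<\eps$. Next choose $t$ so large that $[R(v_1,t^{-1}y)]<\eps$. By \eqref{defL}, the force $a_1=t\mathcal L(v_1,W)$ belongs to $E_{k-1}$, and it has compact support in $B_i\times[0,L]$. The induction hypothesis gives $w_2\in\cW(B_i)$ with
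\[
[R(v_1+tU+t^{-1}y,w_2)+a_1]<\eps .
\]
By \eqref{expansion}, the field $\tilde w=tU+t^{-1}y+w_2$ satisfies $[R(v_1,\tilde w)+F_i]<3\eps$. This proves \eqref{step3}.

Choose $\tilde w_i\in\cW(B_i)$ so that the errors in \eqref{step3} add up to less than $h$. These fields have disjoint supports, of total volume at most $Lh$. By \eqref{step2}, the field $w=c+w_1+\sum_i\tilde w_i$ satisfies $[R(v,w)+a]+m(w)\le Ch$. Since $h$ is arbitrary, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $f\in X$ be arbitrary, let $v$ be a relaxed solution for $f$, and let $\eps>0$. The ball of radius $\eps$ about $f$ in $X$ contains a nonempty open set of forces, each of which has a weak solution $u$ with $d(u,v)<\eps$.
\end{lemma}
\begin{proof}
Let $E$ be the space of fields in $\bigcup_kE_k$ with compact support in $\omega\times[0,L]$. The elements of $\V_D$ annihilated by $E$ are exactly those of $\V_Z$. The functional $N(v)-f$ vanishes on $\V_Z$, so by the Hahn-Banach theorem it is the limit in $\V_D'$ of a sequence $a_j\in E$. Choose $F_j\in C_c^\infty(\Omega)$ converging to $f-v\cdot\nabla v$ in $X$, and define $v_j\in v+\V_D$ by
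\[
Av_j=F_j+a_j .
\]
Then $v_j\to v$ in $H^1(\Omega)$. In $Z$, the field $v_j$ solves the Stokes system with a smooth right-hand side and the natural boundary condition on the flat surface $\Sigma$. Standard local regularity (difference quotients in $x'$, then the equations for the derivatives in $z$) gives $v_j\in\cC$. Moreover,
\[
N(v_j)=a_j+f_j,\qquad f_j:=F_j+v_j\cdot\nabla v_j\to f\quad\text{in }X .
\]
By Lemma~\ref{lem:free} there are $w_j\in\cW(\omega)$ such that $N(v_j+w_j)=f_j+e_j$, with $[e_j]\to0$ and $m(w_j)\to0$. Lemma~\ref{lem:gauge}.ii) then yields $u_j\in v+\V_D$ with $d(u_j,v)\to0$ and $N(u_j)=\tilde f_j$, where $\tilde f_j\to f$ in $X$. We fix a large $j$ and apply Lemma~\ref{lem:stable} to $u_j$. This multiplies the control by a number $\lambda<1$ close to $1$, so the resulting states belong to $\cM$ and are close to $u_j$ for $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
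Let $(\mathcal O_j)$ be a countable base of open sets of $(\cM,d)$. Let $G_j$ be the interior in $X$ of the set of forces that have a weak solution in $\mathcal O_j$. The boundary of an open set is closed and nowhere dense, so
\[
\cG=X\setminus\bigcup_j\partial G_j
\]
is residual. Let $f\in\cG$, and let $v\in\mathcal O_j$ be a relaxed solution for $f$. By Lemma~\ref{lem:approx}, $f\in\overline{G_j}$. Since $f\notin\partial G_j$, we have $f\in G_j$, and so $f$ has a weak solution in $\mathcal O_j$. Thus every relaxed solution is a limit of weak solutions.

Conversely, for $\varphi\in\V_Z$ the quantity $\langle N(u),\varphi\rangle$ is continuous for the $H^1$ norm, and is unchanged when an element of $\cW(\omega)$ is added to $u$. It is therefore continuous for $d$. Hence every limit of weak solutions is a relaxed solution.
\end{proof}

\begin{corollary}\label{cor:measure}
Assume (H), take $\rho=0$, and let $f\in\cG$ be sufficiently small in $X$. Then every measurable field $Z\to\R^3$ is the almost everywhere limit of a sequence of weak solutions of \eqref{ns} with force $f$ and $g=0$.
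\end{corollary}
\begin{proof}
The inverse function theorem at $u=0$ provides a weak solution $v\in\V_D$. Every field in $v+\cW(\omega)$ is a relaxed solution. The space $\cW(\omega)$ is dense for convergence in measure on $Z$, since it contains fields with arbitrary constant values on any finite family of disjoint closed balls in $Z$. We apply Theorem~\ref{thm:closure} and pass to a subsequence.
\end{proof}

\begin{remark}
The sets $G_j$ are open, so a finite intersection of them, if nonempty, meets $C_c^\infty(\Omega)$. Under (H) there are therefore smooth forces, arbitrarily small in $X$, with arbitrarily many solutions for $g=0$. The uniqueness stated in \cite[Theorem 3.2]{GST14} must be understood as uniqueness among small solutions.
\end{remark}

\section{Relaxation and non-existence results for the optimal control problem}

By a cross section we mean a connected component of the intersection of $\Omega$ with a plane or, in Theorems~\ref{thm:relax} and \ref{thm:T}, the mouth $S$ defined below. On cross sections, the first integral in \eqref{cost} is a surface integral. We take $u_d\in L^2(\Omega_{part})$ and $\beta_1,\beta_2,\beta_3\ge0$, and we write $J(u)$ for $J(u,u|_{\Gamma_{in}})$.

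Problem $(P)$ is the minimization of $J$ over all weak solutions in $\cM$. The relaxed problem $(P_Z)$ is the minimization of $J$ over all relaxed solutions. In other words, $(P_Z)$ has an additional distributed control in $Z$, which is neither constrained nor penalized. Both problems have admissible states when $f$ is small in $X$.

\begin{theorem}\label{thm:relax}
Assume (H) and let $f\in\cG$. For every finite union $\Omega_{part}$ of cross sections or of subdomains that is disjoint from $Z$, and for all data and weights,
\[
\inf(P)=\inf(P_Z).
\]
\end{theorem}
\begin{proof}
The functional $J$ is continuous on $(\cM,d)$, so this follows from Theorem~\ref{thm:closure}.
\end{proof}

In the model case the value can be computed. We call $\Omega$ a \emph{T-junction} if the following conditions hold:
\begin{itemize}
\item (H) holds, $\omega$ is a Lipschitz domain and $\Gamma_{out}=\Sigma$;
\item the branch $\Omega_b=\Omega\setminus\overline Z$ is a Lipschitz domain with connected boundary, and $\Gamma_{in}\subset\partial\Omega_b\setminus\overline Z$;
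\item the mouth $S=\Omega\cap\partial Z$ is a smooth surface with Lipschitz edge.
\end{itemize}
On $S$ and $\Gamma_{in}$, let $n$ denote the outer normal of $\Omega_b$.

\begin{theorem}\label{thm:T}
Let $\Omega$ be a T-junction and let $f\in\cG$.
\begin{description}
\item[i)] Let $g\in\cU$ and $h\in L^2(S)$ satisfy $\int_Sh\cdot n\,ds+\int_{\Gamma_{in}}g\cdot n\,ds=0$. Then there are weak solutions whose controls converge to $g$ in $H^1_0(\Gamma_{in})$ and whose traces on $S$ converge to $h$ in $L^2(S)$.
\item[ii)] If $\Omega_{part}=S$, then
\begin{equation}\label{value}
\inf(P)=\inf_{g\in\cU}\Big\{\frac{\beta_1}{|S|}\Big(\int_Su_d\cdot n\,ds+\int_{\Gamma_{in}}g\cdot n\,ds\Big)^2+\beta_2\|g\|_{L^2}^2+\beta_3\|\nabla_sg\|_{L^2}^2\Big\}.
\end{equation}
If moreover $\beta_1>0$, every optimal state satisfies $u=u_d+cn$ on $S$ for some constant $c$.
\end{description}
\end{theorem}
\begin{proof}
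i) By density we may assume that $h\in C_c^\infty(S)$. Prescribe on $\partial\Omega_b$ the values $g$ on $\Gamma_{in}$, $h$ on $S$ and $0$ elsewhere. These data belong to $H^{1/2}(\partial\Omega_b)$ and have zero flux. On a bounded Lipschitz domain with connected boundary, the stationary Navier-Stokes equations have a weak solution for all such data and every force in $H^{-1}$ (Leray's theorem, see \cite[Section IV.2]{GR86}). Let $v$ be such a solution in $\Omega_b$.

We extend $v$ to $Z$ as a solenoidal $H^1$ field with trace $h$ on $S$ and zero on the rest of the lateral boundary. This is possible because the flux can be balanced on $\Sigma$. Then $v\in\cM$. Every $\varphi\in\V_Z$ restricts to an element of $H^1_0(\Omega_b)$, so $v$ is a relaxed solution. Theorem~\ref{thm:closure} gives the claim.

ii) Every $u\in\cM$ with control $g$ satisfies $\int_Su\cdot n\,ds=-\int_{\Gamma_{in}}g\cdot n\,ds$. By the Cauchy-Schwarz inequality, $J(u)$ is at least the expression in braces. If $\beta_1>0$, equality holds only when $u-u_d$ is a constant multiple of $n$. For the reverse inequality, apply i) with $h=u_d+cn$, where $c$ is determined by the flux condition.
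\end{proof}

For example, data $u_d$ with zero flux, of any size, are fitted to any accuracy with arbitrarily small inflows. On the branch of small solutions, by contrast, $\|u\|_{L^2(S)}\le C(\rho+\|f\|_X)$.

\begin{remark}
Lemma~\ref{lem:approx} has a consequence for \emph{every} $f\in X$, including $f=0$. Suppose that $\Omega_{part}$ is as in Theorem~\ref{thm:relax}, and that the state equation is imposed by a penalty. Then, for every $\theta>0$,
\[
\inf_{u\in\cM}\big\{J(u)+\theta\|N(u)-f\|_{\V_D'}^2\big\}\le\inf(P_Z).
\]
In a T-junction with $\Omega_{part}=S$, the proof above shows that the left-hand side equals the right-hand side of \eqref{value}, however large $\theta$ is.
\end{remark}

We return to a general domain satisfying (H), and to observations on any finite number of cross sections, as in \cite[Theorem 4.2]{GST14}.

\begin{theorem}\label{thm:non}
Assume (H), and let $\rho\in[0,\infty]$, $\beta_1>0$ and $\beta_2,\beta_3\ge0$. Let $\Omega_{part}$ be a finite union of disjoint planar cross sections that do not meet $Z$, and let $\Omega_0$ be a component of $\Omega\setminus\Omega_{part}$ that meets $Z$. Suppose that there is a point $x_0\in\Omega_{part}\cap\partial\Omega_0$ near which $u_d$ does not agree almost everywhere with a $C^\infty$ function. Then, for all $f$ in a residual subset of $X$, problem $(P)$ has no solution.
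\end{theorem}
\begin{proof}
Let $\mathcal A_k$ be the set of $f\in\cG$ for which $(P)$ has a solution with $\|u\|_{H^1(\Omega)}+\|g\|_{H^1_0(\Gamma_{in})}\le k$. It suffices to show that each $\mathcal A_k$ is nowhere dense. We show that its closure contains no polynomial field.

Suppose that $f_j\in\mathcal A_k$ converges in $X$ to a polynomial $f$, and let $u_j$ be the corresponding optimal states. Along a subsequence, $u_j$ converges weakly in $H^1(\Omega)$ to some $u$, and the controls converge weakly in $H^1_0(\Gamma_{in})$. Then $u\in\cM$, $N(u)=f$ and $J(u)\le\liminf_jJ(u_j)$.

The field $u$ is smooth in $\Omega$ \cite[Chapter IX]{G11}. Smooth solutions of analytic Douglis-Nirenberg elliptic systems are real-analytic \cite{M58}, so $u$ is analytic in $\Omega$. Suppose that $\varphi\in\V_D$ satisfies $\langle N'(u)w,\varphi\rangle=0$ for all solenoidal $w\in C_c^\infty(O)$, where $O\subset\Omega$ is open. Then, locally in $O$,
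\begin{equation}\label{adjoint}
-\Delta\varphi-u\cdot\nabla\varphi+(\nabla u)^T\varphi+\nabla\pi=0,\qquad\dv\varphi=0,
\end{equation}
and for the same reason $\varphi$ is analytic in $O$.

Define $T:\V_D\to\V_Z'$ by $T(w)=(N(u+w)-f)|_{\V_Z}$. Since $N'(u)$ is a Fredholm operator, the range of $T'(0)$ has finite codimension and is closed. An element $\varphi\in\V_Z$ that annihilates this range is analytic in $\Omega$ and vanishes in $Z$, so it is zero. Hence $T'(0)$ is onto, and $T$ is a submersion near $0$.

Let $w$ be small with $T(w)=0$. Since $T$ is open near $w$, there are $w_j\to w$ with $T(w_j)=(f_j-f)|_{\V_Z}$. Then $u+w_j\in\cM$ is a relaxed solution for $f_j$. Because $f_j\in\cG$, Theorem~\ref{thm:relax} gives $J(u_j)\le J(u+w_j)$. In the limit, $J(u)\le J(u+w)$. Thus $w=0$ is a local minimizer of $J(u+w)$ under the constraint $T(w)=0$. By the Lagrange multiplier rule there is $\varphi\in\V_Z$ such that
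\begin{equation}\label{multiplier}
\langle N'(u)w,\varphi\rangle=\int_{\Omega_{part}}(u-u_d)\cdot w\,ds\qquad\text{for all }w\in\V_D .
\end{equation}

This $\varphi$ solves \eqref{adjoint} in $\Omega\setminus\Omega_{part}$ and vanishes in $Z$. By analyticity it vanishes in $\Omega_0$. A small ball $B\subset\Omega$ about $x_0$ is cut by $\Omega_{part}$ into two half-balls $B^\pm$, and we may assume that $B^-\subset\Omega_0$. By \eqref{multiplier} and de Rham's theorem, there is $\pi\in L^2(B)$ for which the first equation of \eqref{adjoint} holds in $B$ with the surface force $u-u_d$ on its right-hand side.

In $B^-$ we have $\varphi=0$, and $\pi$ is constant. In $B^+$ the pair $(\varphi,\pi)$ solves \eqref{adjoint}, with $\varphi=0$ on the flat face. By boundary regularity for the Stokes system with Dirichlet data \cite[Chapter IV]{G11}, it is smooth up to that face. Up to sign, $u-u_d$ is the jump of $\partial_n\varphi-\pi n$ across the face. It is therefore smooth near $x_0$, and so is $u_d$. This contradicts the hypothesis.
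\end{proof}

\begin{thebibliography}{99}
\bibitem{AS05} A. A. Agrachev and A. V. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} \textbf{7} (2005), 108--152.

\bibitem{A91} G. Allaire, Homogenization of the Navier-Stokes equations in open sets perforated with tiny holes I. \emph{Arch. Rational Mech. Anal.} \textbf{113} (1991), 209--259.

\bibitem{BM14} M. Braack and P. B. Mucha, Directional do-nothing condition for the Navier-Stokes equations. \emph{J. Comput. Math.} \textbf{32} (2014), 507--521.

\bibitem{CM82} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs. In \emph{Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar}, Vol. II, Pitman, Boston, 1982, 98--138.

\bibitem{C96} J.-M. Coron, On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions. \emph{ESAIM Control Optim. Calc. Var.} \textbf{1} (1996), 35--75.

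\bibitem{DS09} C. De Lellis and L. Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion. \emph{Ann. of Math.} \textbf{170} (2009), 1417--1436.

\bibitem{FSS25} A. Falocchi, A. L. Silvestre and G. Sperone, On the stationary Navier-Stokes equations in distorted pipes under energy-stable outflow boundary conditions. arXiv:2506.07331.

\bibitem{FT77} C. Foias and R. Temam, Structure of the set of stationary solutions of the Navier-Stokes equations. \emph{Comm. Pure Appl. Math.} \textbf{30} (1977), 149--164.

\bibitem{G08} G. P. Galdi, Mathematical problems in classical and non-Newtonian fluid mechanics. In \emph{Hemodynamical Flows: Modeling, Analysis and Simulation}, Oberwolfach Seminars, Vol. 37, Birkh\"auser, Basel, 2008, 121--273.

\bibitem{G11} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier-Stokes Equations: Steady-State Problems}, 2nd ed., Springer, New York, 2011.

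\bibitem{GR86} V. Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier-Stokes Equations}, Springer, Berlin, 1986.

\bibitem{GST14} T. Guerra, A. Sequeira and J. Tiago, Existence of optimal boundary control for the Navier-Stokes equations with mixed boundary conditions. arXiv:1409.6997.

\bibitem{GHS91} M. Gunzburger, L. Hou and T. Svobodny, Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with Dirichlet controls. \emph{Mod\'el. Math. Anal. Num.} \textbf{25} (1991), 711--748.

\bibitem{HRT96} J. G. Heywood, R. Rannacher and S. Turek, Artificial boundaries and flux and pressure conditions for the incompressible Navier-Stokes equations. \emph{Internat. J. Numer. Methods Fluids} \textbf{22} (1996), 325--352.

\bibitem{LH20} M. Lanzend\"orfer and J. Hron, On multiple solutions to the steady flow of incompressible fluids subject to do-nothing or constant traction boundary conditions on artificial boundaries. \emph{J. Math. Fluid Mech.} \textbf{22} (2020); arXiv:1904.04898.

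\bibitem{L58} C. C. Lin, Note on a class of exact solutions in magneto-hydrodynamics. \emph{Arch. Rational Mech. Anal.} \textbf{1} (1958), 391--395.

\bibitem{M58} C. B. Morrey Jr., On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. Part I. Analyticity in the interior. \emph{Amer. J. Math.} \textbf{80} (1958), 198--218.

\bibitem{TGS16} J. Tiago, T. Guerra and A. Sequeira, A velocity tracking approach for the Data Assimilation problem in blood flow simulations. arXiv:1611.06978.

\bibitem{VW25} B. Vexler and J. Wagner, Optimal control of the Navier-Stokes equations via pressure boundary conditions. arXiv:2501.04548.
\end{thebibliography}
\end{document}
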